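# Stopping Bayesian Optimization with Unknown Deep Priors: A Sharp Depth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based stopping rules return an $\epsilon$-optimal point with probability $1-\delta$, provided that the objective was drawn from the model. We ask how much of the model can be withheld. We consider objectives on an $N$-point grid in a cube of fixed dimension that are compositions of $L$ independent random maps, each Gaussian or log-concave with stationary increments. Their kernels and widths are unknown. We give one procedure, told only the noise level and a bound on the depth, that is $(\epsilon,\delta)$-correct for all such priors. It rests on a moment inequality by which $O(\log N)$ evaluation sites bound the roughness of the objective on the whole grid. For fixed $\delta$ and $L$, its median cost on Matérn and squared exponential objectives, including smoothly and invertibly warped ones, is within a factor $\operatorname{polylog}N$ of the cost of estimating one function value. We also prove that the price of depth is exponential until $L$ is of order $\log N$. On Matérn objectives, for fixed $\delta\le 1/4$ and grids fine enough to resolve $\epsilon$, an overhead of $N^{o(1)}$ is attainable if and only if $L=o(\log N)$, with or without noise.

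## 1 Introduction

A user of Bayesian optimization (BO) must eventually decide that the best point found so far will do. Wilson (2024) proposed to stop once that point is within $\epsilon$ of the optimum with posterior probability $1-\delta$. He proved that this *probabilistic regret bound* (PRB) terminates and is correct under a Gaussian process (GP) model. His experiments also show what can happen when the model is wrong. On one standard benchmark, a third of the runs judged the objective to be smoother than it was and settled on a local optimum. He left model error as an open challenge and suggested hierarchical or more expressive models as remedies.

Other guarantees likewise need quantitative knowledge of the objective. Wang et al. (2026) assume a known GP prior. Tavory and Cohen (2026) allow a finite list of fully specified models, one of which must be valid. Certified Lipschitz optimization requires a bound on the Lipschitz constant (Bachoc et al., 2021; de Montbrun and Gerchinovitz, 2024; Zhao, 2026). Some assumption is unavoidable, since an arbitrary function may have a spike wherever we have not looked. The same obstacle prevents adaptation to unknown smoothness in statistics and bandits (Low, 1997; Locatelli and Carpentier, 2018), where it is usually removed by assuming self-similarity (Giné and Nickl, 2010; Gur et al., 2019).

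We study a qualitative assumption: the objective is a composition of random layers. This covers deep GPs (Damianou and Lawrence, 2013), which are used in BO because their draws can be smooth in one region and rough in another (Hebbal et al., 2021). That very feature appears to rule out stopping without a model, since roughness measured in one place need not apply elsewhere. We show that the discrepancy is controlled by the number of layers, whatever the kernels and widths may be.

Our contributions are: i) a moment inequality for deep priors whose constants depend on neither kernels nor dimensions; ii) a stopping procedure that is correct for all priors of a given depth, with a bound on its cost; and iii) a lower bound that identifies the depth at which cheap stopping becomes impossible. Under the conditions of Theorem 5, for a Matérn objective on a grid with spacing $2^{-b}$ and noise variance $\gamma^2$, the optimal median cost $T^*$ satisfies

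$$c\,e^{c\min\{L,b\}}\;\le\;\frac{T^*}{1+\gamma^2/\epsilon^2}\;\le\;(b/\delta)^{C}\,(2+b/L)^{CL}.$$

Section 2 fixes notation and Section 3 describes the procedure. Section 4 states the results, and Appendix A completes their proofs.

## 2 Background

Fix a dimension $D$ and let $\mathcal X_j=\{0,2^{-j},\dots,1\}^D$. The search space is $\mathcal X=\mathcal X_b$ with $b\ge2$, so inputs have $b$ bits of precision and $N=|\mathcal X|\le4^{Db}$. Corollary 6 treats the full cube. We write $f^*=\max_{\mathcal X}f$.

A *procedure* adaptively queries points of $\mathcal X$ and observes $f$ with independent $\mathcal N(0,\gamma^2)$ noise, where $\gamma\ge0$ is known. After $\tau$ queries, it returns a point $\hat x\in\mathcal X$. It is *$(\epsilon,\delta)$-correct* for a prior if

$$\mathbb P\big(\tau<\infty,\ f(\hat x)\ge f^*-\epsilon\big)\ge1-\delta .$$

As with PRB, this probability includes the draw of $f$. Our unit of cost is $1+\gamma^2/\epsilon^2$, the order of the number of queries needed to estimate one value to accuracy $\epsilon$.

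A prior of *depth* $L$ has the form

$$f=G_L\circ\dots\circ G_1,\qquad G_l:\mathbb R^{W_{l-1}}\to\mathbb R^{W_l},\qquad W_0=D,\quad W_L=1,$$

where the layers satisfy assumptions A1–A3 of Section 4. The main example is a deep GP with stationary kernels and linear mean functions (Salimbeni and Deisenroth, 2017).

We denote first and second differences by

$$\Delta_uf(x)=f(x+u)-f(x),\qquad \Delta^2_uf(x)=f(x+u)-2f(x)+f(x-u).$$

The *roughness at level* $j\ge1$ is

$$M_j=\max\big\{|\Delta^2_{2^{-j}e_d}f(x)|:\ 1\le d\le D,\ \ x\pm2^{-j}e_d\in\mathcal X_j\big\}.$$

For a random variable $Z$ and $r\ne0$, let $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$. For $r<0$, this is zero if the expectation is infinite. The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on $D$ and on other quantities declared fixed, but never on $b,L,\epsilon,\delta$ or $\gamma$.

## 3 Method

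### 3.1 How to bound roughness without a kernel

We begin by evaluating $f$ on a *ruler*, which consists of the origin and the points $2^{-j}e_d$ for $0\le j\le b$ and $1\le d\le D$. These sites give one second difference per level and axis. Define

$$r_j=\max_{d}\big|f(0)-2f(2^{-j}e_d)+f(2^{1-j}e_d)\big|,\qquad 1\le j\le b .$$

Clearly $r_j\le M_j$. We will show that $M_j\le Kr_j$ for all $j$ with probability at least $1-\delta/2$, where

$$K=(4Db/\delta)^5\,\big(2^DC_0(2+b/L)\big)^{2L}\tag{1}$$

and $C_0\ge1$ is the absolute constant of Proposition 1. This event concerns $f$ alone, so later queries cannot invalidate it, however they are chosen.

### 3.2 How to turn roughness bounds into a decision to stop

Given these bounds, we use hierarchical elimination in the manner of Munos (2011) and Grill et al. (2018). To *estimate a value to accuracy $w$* means to average

$$\max\big\{1,\ \big\lceil2\gamma^2w^{-2}\log\big(4(b+2)N/\delta\big)\big\rceil\big\}$$

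fresh observations of it.

**Algorithm 1** (inputs $\epsilon,\delta,\gamma,b,L$).

1. Estimate $f$ on the ruler to accuracy $s=\epsilon/(96DKb)$, and let $\hat r_j$ be the resulting estimate of $r_j$.
2. For $0\le j\le b$, set $w_j=\epsilon/12+DK\sum_{i=j+1}^b(\hat r_i+4s)$. Let $S_0=\mathcal X_0$.
3. For $j=0,1,\dots$:
   - Estimate $f$ on $S_j$ to accuracy $w_j$.
   - If $w_j\le\epsilon/3$, stop and return a point of $S_j$ with the largest estimate.
   - Otherwise, keep the points whose estimates are within $3w_j$ of the largest. Let $S_{j+1}$ consist of the points of $\mathcal X_{j+1}$ within sup-norm distance $2^{-j-1}$ of a kept point.

Since $w_b=\epsilon/12$, the algorithm always stops. On the event used to prove correctness, its last round also estimates $f^*$ to within $\epsilon$. It can therefore be used to check a point proposed by another optimizer.

## 4 Analysis

We make the following assumptions about the layers.

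- **A1.** The layers are independent and have continuous sample paths.
- **A2.** The finite-dimensional distributions of each layer are log-concave, possibly degenerate.
- **A3.** For each layer $G$ and vector $a$, the mean and variance of $a\cdot(G(y+u)-G(y))$ do not depend on $y$ and are continuous in $u$.

Let $\mathcal P_L$ be the resulting class of priors. Gaussian layers satisfy A2. Linear maps are layers, so skip connections are allowed and $\mathcal P_L\subseteq\mathcal P_{L+1}$. A layer's outputs may be correlated, and no bound is placed on variances, lengthscales, smoothness or widths. A procedure that is correct on $\mathcal P_L$ is also correct for mixtures of its members, and hence under any hyperprior.

Our first result says that a difference of $f$ is unlikely to be much larger at one location than it is at another.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ such that, for every prior in $\mathcal P_L$, all $p\ge2$ and all $x,x',u\in\mathbb R^D$,*

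$$\|\Delta_uf(x)\|_p\le(C_0p)^{L}\,\|\Delta_uf(x')\|_{-1/2},\qquad \|\Delta^2_uf(x)\|_p\le(C_0p)^{2L}\,\|\Delta^2_uf(x')\|_{-1/4}.$$

*Sketch.* Given the inner layers $h$, the variance of a difference is an integral over frequencies $\omega$ of squared differences of $e^{i\omega\cdot h}$. We therefore prove a stronger claim, in which differences are measured modulo $2\pi$. That claim passes through the integral by Minkowski's inequality for positive moments and its reverse for negative ones, so the spectral measure never enters the constants. See Appendix A.1.

Comparisons of positive and negative moments are classical for norms of a log-concave vector (Guédon, 1999). They do not apply directly here, because compositions are generally not log-concave.

**Proposition 2.** *For all $\epsilon>0$ and $\delta\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-correct for every prior in $\mathcal P_L$.*

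*Proof.* Let $\eta=\delta/(4Db)$ and $p=2+b/L$. Fix a level $j$ and an axis $d$. Let $Z$ be the corresponding difference on the ruler, and put $\sigma=\|Z\|_{-1/4}$. If $\sigma=0$, Proposition 1 shows that all differences at this level and axis vanish almost surely. Otherwise, Markov's inequality and Proposition 1 give

$$\mathbb P\big(|Z|<\eta^4\sigma\big)\le\eta,\qquad \mathbb P\Big(\max_{x\in\mathcal X_j}|\Delta^2_{2^{-j}e_d}f(x)|>(N/\eta)^{1/p}(C_0p)^{2L}\sigma\Big)\le\eta .$$

Since $N^{1/p}\le4^{DL}$, a union bound shows that $M_j\le Kr_j$ for all $j\le b$ with probability at least $1-\delta/2$.

The algorithm forms at most $(b+2)N$ averages of fresh observations. By the Gaussian tail bound, all attain their stated accuracy with probability at least $1-\delta/2$. Let $\mathcal E$ be the intersection of these two events. On $\mathcal E$ we have $|\hat r_j-r_j|\le4s$, so

$$D\sum_{i=j+1}^bM_i\;\le\;w_j\;\le\;DK\sum_{i=j+1}^bM_i+\epsilon/6 .\tag{2}$$

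Let $x_b$ maximize $f$ on $\mathcal X$. Given $x_{j+1}\in\mathcal X_{j+1}$, obtain $x_j\in\mathcal X_j$ by rounding coordinates one at a time. If a coordinate is an odd multiple of $2^{-j-1}$, move to the better of the two neighbors along that axis, which loses at most $M_{j+1}/2$. Thus

$$\|x_j-x_{j+1}\|_\infty\le2^{-j-1},\qquad f(x_j)\ge f^*-D\sum_{i=j+1}^bM_i .\tag{3}$$

Suppose that $\mathcal E$ holds and $x_j\in S_j$, as is the case for $j=0$. The estimate at $x_j$ is at least $f^*-2w_j$, and no estimate exceeds $f^*+w_j$. If the algorithm continues, it therefore keeps $x_j$, and $x_{j+1}\in S_{j+1}$. If it stops, then $f(\hat x)\ge f^*-3w_j\ge f^*-\epsilon$. $\square$

The cost adapts to the function that was drawn. For $0<\alpha\le2$ and $B\ge1$, call $f$ *$(\alpha,B)$-regular* if, for each $1\le j\le b$,

- $M_j\le B2^{-\alpha j}$, and
- the set $\{x\in\mathcal X:f(x)\ge f^*-2^{-\alpha j}\}$ can be covered by at most $B$ cubes of side $2^{-j}$.

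The algorithm is told neither $\alpha$ nor $B$.

**Proposition 3.**

*(a) On the event $\mathcal E$, which has probability at least $1-\delta$ under every prior in $\mathcal P_L$, an $(\alpha,B)$-regular objective has*

$$\tau\le(1+\gamma^2/\epsilon^2)(KB)^{C},$$

*where $C$ depends only on $D$ and $\alpha$.*

*(b) Fix a prior $f=G\circ h$, where $h:[0,1]^D\to\mathbb R^W$ is almost surely $C^2$ and bi-Lipschitz onto its image, and $G$ is an independent centered GP with a Matérn-$\nu$ or squared exponential ($\nu=\infty$) kernel. For each $b$, the objective is $(\min\{\nu,2\},b^C)$-regular with probability at least $0.9$.*

Part (b) includes ordinary GPs, for which $h$ is the identity. It also includes deep GPs with $C^2$ inner layers that pass the input on to a last layer of the stated type. The proof is in Appendix A.2.

Next we show that an exponential dependence on depth cannot be avoided. The bound applies to every procedure, including PRB with any hierarchical model and acquisition function.

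**Proposition 4.** *Fix a centered Matérn-$\nu$ prior and $0<\theta<\min\{\nu,1\}$. There are constants $c,b_0,L_0$ with the following property. Let $b\ge b_0$, $L\ge L_0$, $2^{-\theta b}\le\epsilon\le1$, $\delta\le1/4$ and $\gamma\ge0$. If a procedure is $(\epsilon,\delta)$-correct for all priors in $\mathcal P_L$ with Gaussian layers, then its median stopping time under the Matérn prior is at least*

$$c\,(1+\gamma^2/\epsilon^2)\,e^{c\min\{L,b\}}.$$

*Sketch.* We compose random maps of the circle. They draw most points exponentially close to the origin, yet their composition must still cover the circle. A final layer turns this into a function that is nearly zero outside a narrow spike. A procedure that stops early cannot tell whether this function was added to the objective. See Appendix A.3.

Duvenaud et al. (2014) and Dunlop et al. (2018) studied the flattening of very deep GPs. The synchronization of random circle maps goes back to Antonov (1984), and hidden bumps are a standard device in lower bounds for BO (Scarlett et al., 2017). Proposition 4 combines these ideas to obtain a quantitative obstruction to stopping.

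**Theorem 5.** *In the setting of Proposition 4, let $T^*$ be the least median stopping time under the Matérn prior among procedures that are $(\epsilon,\delta)$-correct on $\mathcal P_L$. Then*

$$c\,e^{c\min\{L,b\}}\;\le\;\frac{T^*}{1+\gamma^2/\epsilon^2}\;\le\;(b/\delta)^{C}(2+b/L)^{CL},$$

*and the upper bound holds for all $L\ge1$. In particular, fix $\delta\le1/4$ and let $b\to\infty$, with $L$ and $\epsilon\in[2^{-\theta b},1]$ depending on $b$. Then*

$$T^*\le(1+\gamma^2/\epsilon^2)\,N^{o(1)}\quad\text{if and only if}\quad L=o(\log N).$$

*The same statements hold if correctness is required only for Gaussian layers.*

*Proof.* The upper bound follows from (1) and Propositions 2 and 3, since $0.9-\delta>1/2$. The lower bound is Proposition 4. If $L=o(b)$, then $L\log(2+b/L)=o(b)$. Otherwise, $\min\{L,b\}/b$ is bounded away from zero along a subsequence. Finally, $\log N$ is of order $b$. $\square$

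To pass from the grid to the cube, we use the mean-square continuity implied by the kernel condition of Wilson (2024). Its constant enters the required precision only through a logarithm.

**Corollary 6.** *Consider the priors in $\mathcal P_L$ that satisfy $\mathbb E(f(x)-f(x'))^2\le\kappa\|x-x'\|_\infty$ on $[0,1]^D$ for a known $\kappa$. With*

$$b=\big\lceil C\big(L+\log(2+\kappa\epsilon^{-2}\delta^{-2})\big)\big\rceil,$$

*Algorithm 1 returns a point within $2\epsilon$ of $\sup_{[0,1]^D}f$ with probability at least $1-2\delta$.*

*Proof.* Apply the first inequality of Proposition 1 with $p=4D$, and use $\|\cdot\|_{-1/2}\le\|\cdot\|_2$. The roughness $M_j$ is at most twice the largest difference between axis neighbors in $\mathcal X_j$, so

$$\mathbb EM_j\le2(D|\mathcal X_j|)^{1/p}(C_0p)^L\sqrt{\kappa2^{-j}}\le C^L\sqrt\kappa\,2^{-j/4}.$$

Applying (3) on arbitrarily fine grids and using continuity gives

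$$\sup_{[0,1]^D}f-f^*\le D\sum_{j>b}M_j .\tag{4}$$

For the stated $b$, the right side has mean at most $\epsilon\delta$. Markov's inequality and Proposition 2 complete the proof. $\square$

## 5 Conclusion

For deep priors satisfying A1–A3, an $(\epsilon,\delta)$-guarantee does not require a kernel to be specified or fitted. A bound on the number of layers suffices. On Matérn objectives and sufficiently fine grids, the resulting overhead at fixed confidence can be made subpolynomial in $N$ exactly when the depth is sublogarithmic.

These results are theoretical, and the constants in Algorithm 1 are too large for routine use. Unlike PRB, the procedure chooses its own queries, and its cost bound is polynomial in $1/\delta$. Although the depth threshold is sharp, our bounds below it differ by a factor $\log(2+b/L)$ in the exponent and by powers of $b/\delta$. We have not determined the exact rate.

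## References

- V. A. Antonov. Modeling of processes of cyclic evolution type: synchronization by a random signal. *Vestnik Leningrad. Univ.*, 1984.
- F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.
- P. Baxendale and D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 1988.
- A. Damianou and N. Lawrence. Deep Gaussian processes. *AISTATS*, 2013.
- N. de Freitas, A. Smola, and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.
- É. de Montbrun and S. Gerchinovitz. Certified multi-fidelity zeroth-order optimization. arXiv:2308.00978, 2024.
- M. Dunlop, M. Girolami, A. Stuart, and A. Teckentrup. How deep are deep Gaussian processes? *JMLR*, 2018.
- D. Duvenaud, O. Rippel, R. Adams, and Z. Ghahramani. Avoiding pathologies in very deep networks. *AISTATS*, 2014.
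- E. Giné and R. Nickl. Confidence bands in density estimation. *Ann. Statist.*, 2010.
- J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.
- O. Guédon. Kahane–Khinchine type inequalities for negative exponent. *Mathematika*, 1999.
- Y. Gur, A. Momeni, and S. Wager. Smoothness-adaptive contextual bandits. arXiv:1910.09714, 2019.
- A. Hebbal, L. Brevault, M. Balesdent, E.-G. Talbi, and N. Melab. Bayesian optimization using deep Gaussian processes with applications to aerospace system design. *Optim. Eng.*, 2021.
- A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.
- A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- M. Low. On nonparametric confidence intervals. *Ann. Statist.*, 1997.
- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
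- H. Salimbeni and M. Deisenroth. Doubly stochastic variational inference for deep Gaussian processes. *NeurIPS*, 2017.
- J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- A. Tavory and N. Cohen. Prequential e-values for selected-GP near-optimality certificates. arXiv:2609.39123, 2026.
- H. Wang, J. Wang, and Q. Wei. Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian optimization. arXiv:2605.22561, 2026.
- J. T. Wilson. Stopping Bayesian optimization with probabilistic regret bounds. arXiv:2402.16811, 2024.
- A. M. Yaglom. *Correlation Theory of Stationary and Related Random Functions*. Springer, 1987.
- R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

## A Technical proofs

This appendix has three parts.

i. Lemmas 7 and 8 supply the induction step for Proposition 1.

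ii. Proposition 3 follows by counting near-optimal points.

iii. Lemma 9 constructs the spike used in Proposition 4.

Throughout, we write $\langle y\rangle=|1-e^{iy}|$ for $y\in\mathbb R$. This function is even, subadditive and at most $\min\{2,|y|\}$.

### A.1 The moment inequality

All constants in this part are absolute.

**Lemma 7.** *Let $Y$ be a log-concave real random variable with mean $\mu$ and variance $\sigma^2$. Put $s=\min\{1,(\langle\mu\rangle^2+\sigma^2)^{1/2}\}$. For all $p\ge2$,*

$$cs\le\|\langle Y\rangle\|_{-1/2}\le\|\langle Y\rangle\|_{-1/4}\le\|\langle Y\rangle\|_p\le Cps .$$

*Proof.* The middle inequalities are monotonicity of moments, and the case $\sigma=0$ is immediate. For $\sigma>0$, we use the standard fact that the density of $Y$ is at most $(C/\sigma)e^{-c|y-\mu|/\sigma}$ (see Kim and Samworth, 2016). It gives $\|Y-\mu\|_p\le Cp\sigma$. The upper bound follows from $\langle Y\rangle\le\min\{2,\langle\mu\rangle+|Y-\mu|\}$.

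Now sum the density bound over $y+2\pi\mathbb Z$. On each side of $\mu$, the sum is at most its first term plus an integral. Hence the density of $Y$ modulo $2\pi$ is at most

$$C+(C/\sigma)\,e^{-c\langle y-\mu\rangle/\sigma}.$$

We claim that this is at most $C/s$ whenever $\langle y\rangle\le s/4$. If $\sigma\ge s/2$, this is clear. Otherwise $\langle\mu\rangle\ge s/2$, so $\langle y-\mu\rangle\ge s/4$, and we use $\sigma^{-1}e^{-cs/(4\sigma)}\le C/s$.

The arc $\{\langle y\rangle\le t\}$ has length at most $\pi t$. Therefore $\mathbb P(\langle Y\rangle\le t)\le Ct/s$ for $t\le s/4$, and trivially for larger $t$. Integrating gives $\mathbb E\langle Y\rangle^{-1/2}\le Cs^{-1/2}$. $\square$

For $A\ge1$, call a family $(Z_x)$ of finite nonnegative random variables *$(p,q,A)$-flat* if

$$\|Z_x\|_p\le A\|Z_{x'}\|_{-q}\quad\text{for all }x,x'.$$

**Lemma 8.** *Let $p\ge2$ and $q>0$.*

1. *If $(Z^\omega_x)$ is $(p,q,A)$-flat for each $\omega$ and jointly measurable, then so is $(\int(Z_x^\omega)^2\rho(d\omega))^{1/2}$, for any $\sigma$-finite measure $\rho$ that makes it finite.*
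2. *If $(Z_x)$ is $(p,q,A)$-flat, then $(\min\{1,Z_x\})$ is $(p,q,2^{1/q}A)$-flat.*
3. *If $(Z_x)$ is $(2p,2q,A)$-flat, then $(Z_x^2)$ is $(p,q,A^2)$-flat.*
4. *If $(\langle tY_x\rangle)$ is $(p,q,A)$-flat for every $t>0$, then so is $(|Y_x|)$.*

*Proof.* (1) Minkowski's inequality and its reverse give

$$\Big\|\int(Z^\omega_x)^2d\rho\Big\|_{p/2}\le\int\|Z_x^\omega\|_p^2\,d\rho\le A^2\int\|Z_{x'}^\omega\|_{-q}^2\,d\rho\le A^2\Big\|\int(Z^\omega_{x'})^2d\rho\Big\|_{-q/2}.$$

For the last step, put $n(\omega)=\|Z^\omega_{x'}\|_{-q}^2$ and restrict to a set on which $n>0$ and $\int n\,d\rho$ is finite and positive. Apply Jensen's inequality for $t\mapsto t^{-q/2}$ to $(Z^\omega_{x'})^2/n(\omega)$, under the probability measure proportional to $n\,d\rho$. Take expectations, and then exhaust $\{n>0\}$ by such sets.

(2) Use $\|\min\{1,Z\}\|_p\le\min\{1,\|Z\|_p\}$ and $\mathbb E\min\{1,Z\}^{-q}\le2\max\{1,\mathbb EZ^{-q}\}$.

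(3) This follows from $\|Z^2\|_r=\|Z\|_{2r}^2$.

(4) We have $\langle tY\rangle/t\le|Y|$, with convergence as $t\to0$. By Fatou's lemma,

$$\|Y_x\|_p\le\liminf_{t\to0}\|\langle tY_x\rangle/t\|_p\le A\|Y_{x'}\|_{-q}.\qquad\square$$

**Proof of Proposition 1.** Fix $u$ and omit it from the notation. Let $h_0$ be the identity and $h_l=G_l\circ h_{l-1}$. We show by induction that, for every vector $a$ and every $p\ge2$,

$$\big(\langle a\cdot\Delta h_l(x)\rangle\big)_x\ \text{ is }(p,\tfrac12,A_l(p))\text{-flat},\qquad \big(\langle a\cdot\Delta^2h_l(x)\rangle\big)_x\ \text{ is }(p,\tfrac14,B_l(p))\text{-flat},$$

with constants that do not depend on $a$. By Lemma 8(4), the same then holds with $|\cdot|$ in place of $\langle\cdot\rangle$. For $l=0$, both families are deterministic and constant in $x$, so $A_0=B_0=1$.

Fix $l\ge1$ and $a$, and write $h=h_{l-1}$. By A3, the mean increment of $a\cdot G_l$ is additive and continuous, and hence linear. Its variance is a continuous variogram. The spectral representation of such variograms (Yaglom, 1987) gives a vector $\beta$, finitely many vectors $v_k$ and a $\sigma$-finite measure $\rho$ with the following property. Whenever $\sum_mt_m=0$, the variable $\sum_mt_m\,a\cdot G_l(y_m)$ has mean $\beta\cdot\sum_mt_my_m$ and variance

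$$\sum_k\Big(v_k\cdot\sum_mt_my_m\Big)^2+\int\Big|\sum_mt_me^{i\omega\cdot y_m}\Big|^2\rho(d\omega).\tag{5}$$

*First differences.* By A1 and A2, the variable $a\cdot\Delta h_l(x)$ is log-concave given $h$. Its parameter in Lemma 7 is

$$s_x=\min\Big\{1,\Big(\langle\beta\cdot\Delta h(x)\rangle^2+\sum_k|v_k\cdot\Delta h(x)|^2+\int\langle\omega\cdot\Delta h(x)\rangle^2\,d\rho\Big)^{1/2}\Big\}.$$

By the induction hypothesis and Lemma 8, the family $(s_x)$ is $(p,\frac12,4A_{l-1}(p))$-flat. Applying Lemma 7 conditionally and then taking expectations yields

$$\|\langle a\cdot\Delta h_l(x)\rangle\|_p\le Cp\|s_x\|_p,\qquad\|\langle a\cdot\Delta h_l(x')\rangle\|_{-1/2}\ge c\|s_{x'}\|_{-1/2}.$$

We may therefore take $A_l(p)=(C_1p)^l$.

*Second differences.* The conditional mean is now $\beta\cdot\Delta^2h(x)$. The conditional variance is $\sum_k|v_k\cdot\Delta^2h(x)|^2+\int|T_\omega(x)|^2d\rho$, where

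$$T_\omega(x)=z+z'-2,\qquad z=e^{i\omega\cdot\Delta h(x)},\qquad z'=e^{-i\omega\cdot\Delta h(x-u)}.$$

Since $|z|=|z'|=1$, we have the identities

$$T_\omega=(zz'-1)-(z-1)(z'-1),\qquad-2\operatorname{Re}T_\omega=|z-1|^2+|z'-1|^2 .$$

The second gives $|z-1|^2+|z'-1|^2\le2|T_\omega|$, and the first then gives $|zz'-1|\le2|T_\omega|$. The first also bounds $|T_\omega|$ from above. Hence, up to absolute constant factors in both directions,

$$|T_\omega(x)|^2\asymp\langle\omega\cdot\Delta^2h(x)\rangle^2+\langle\omega\cdot\Delta h(x)\rangle^4+\langle\omega\cdot\Delta h(x-u)\rangle^4 .\tag{6}$$

By Lemma 8, the corresponding family $(s_x)$ is $(p,\frac14,C\max\{B_{l-1}(p),A_{l-1}(2p)^2\})$-flat. Applying Lemma 7 as before, we may take

$$B_l(p)=C_2\,p\,\max\{B_{l-1}(p),\,A_{l-1}(2p)^2\}.$$

With $C_0=\max\{1,2C_1,C_2\}$, induction gives $B_l(p)\le(C_0p)^{2l}$. Taking $l=L$ and using Lemma 8(4) completes the proof. $\square$

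### A.2 The cost of Algorithm 1

**Proof of Proposition 3(a).** Work on $\mathcal E$ and suppose that the algorithm continues past level $j$. The largest estimate is at least $f^*-2w_j$, so every kept point has value at least $f^*-6w_j$. Since $w_j>\epsilon/3$, inequality (2) gives

$$6w_j\le12DK\sum_{i=j+1}^bM_i\le CKB\,2^{-\alpha j}\le2^{-\alpha(j-k)},\qquad k=\lceil\alpha^{-1}\log_2(CKB)\rceil .$$

The kept points thus lie in at most $B$ cubes of side $2^{k-j}$. This follows from regularity if $k<j$ and is trivial otherwise. Hence

$$|S_{j+1}|\le3^DB(2^k+1)^D\le(KB)^C.$$

There are at most $b+1$ levels and $D(b+1)+1$ ruler points. Every accuracy parameter is at least $s$, and $K\ge4Db/\delta$, so each estimate uses at most $(1+\gamma^2/\epsilon^2)K^C$ queries. The claim follows. $\square$

**Proof of Proposition 3(b).** Put $\alpha=\min\{\nu,2\}$. Outside an event of probability $0.01$, the $C^2$ norm and bi-Lipschitz constant of $h$ are at most $C$. Condition on such an $h$ and let $\mathcal Y=h([0,1]^D)$.

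*Roughness.* For a step of length $t=2^{-j}$, equation (6) gives $|T_\omega|\le C\min\{1,(1+|\omega|)t\}^2$. The Matérn spectral density is of order $(1+|\omega|)^{-2\nu-W}$, and the squared exponential one decays faster than any power. By (5), each second difference at level $j$ has variance at most $Cj2^{-2\alpha j}$. Gaussian tails and a union bound show that, with probability at least $0.99$,

$$M_j\le Cj2^{-\alpha j}\quad\text{for all }j\ge1 .$$

By (4), it now suffices to cover the set $\{f\ge\sup_{[0,1]^D}f-w\}$, where $w=Cb2^{-\alpha j}$, by $b^C$ cubes of side $2^{-j}$, for each $j\le b$.

*Near-optimal sets when $\nu\le2$.* Tile $\mathbb R^W$ by cubes $Q$ of side $t\in[2^{-b},1]$. At most $C2^{bW}$ tiles meet $\mathcal Y$. Let $\psi_Q$ be a smooth bump with values in $[0,1]$ that equals one on $Q$ and vanishes outside the concentric cube $3Q$. The reproducing kernel Hilbert space (RKHS) of $G$ is the Sobolev space $H^{\nu+W/2}$, so we may choose $\psi_Q$ with norm at most $C_3t^{-\nu}$, where $C_3\ge1$.

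Take $t=(2C_3bw)^{1/\nu}\le b^C2^{-j}$. If this exceeds one, the required cover is trivial. Otherwise, $g_Q=2w\psi_Q$ has RKHS norm at most $1/b$.

Let $E_Q$ be the set of functions whose maximizers on $\mathcal Y$ all lie in $3Q$. A continuous function belongs to at most $4^W$ of these sets. If $Q\cap\mathcal Y$ contains a point where $G\ge\max_{\mathcal Y}G-w$, then $G+g_Q\in E_Q$.

By the Cameron–Martin theorem, the log-likelihood ratio of $G+g_Q$ to $G$ has law $\mathcal N(\|g_Q\|^2/2,\|g_Q\|^2)$ under the former. Splitting according to whether it exceeds one gives

$$\mathbb P(G+g_Q\in E_Q)\le e\,\mathbb P(G\in E_Q)+e^{-b^2/8}.$$

The expected number of tiles containing such a near-optimal point is therefore at most $e4^W+C2^{bW}e^{-b^2/8}\le C$. By Markov's inequality, with probability at least $0.99$ this number is at most $Cb$ for every $j\le b$. The preimage of a tile under $h$ has diameter at most $Ct$, which gives the cover.

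*Near-optimal sets when $\nu>2$.* Quadratic growth around the maximizer is familiar for smooth GPs (de Freitas et al., 2012). We give a proof that allows for the warping. For large $R$, the map $\Psi(y)=ye^{-|y|^2/R^2}$ is bi-Lipschitz on $\mathcal Y$ and its coordinates lie in the RKHS. Consider the convex Lipschitz function

$$V(v)=\max_{y\in\mathcal Y}\,[G(y)+v\cdot\Psi(y)].$$

By Alexandrov's theorem, it has a second-order expansion at almost every $v$. The laws of $G$ and $G+v\cdot\Psi$ are equivalent, so Fubini's theorem shows that it almost surely has one at $v=0$.

If $y^*$ maximizes $G$ on $\mathcal Y$, then $\Psi(y^*)$ is a subgradient of $V$ at zero. Hence there is an almost surely finite $A>0$ such that, for all $v$ and all $y\in\mathcal Y$,

$$G(y)+v\cdot\Psi(y)\le V(v)\le G(y^*)+v\cdot\Psi(y^*)+A|v|^2 .$$

Choosing $v=(\Psi(y)-\Psi(y^*))/(2A)$ gives $G(y^*)-G(y)\ge|\Psi(y)-\Psi(y^*)|^2/(4A)$. With probability at least $0.99$ over $(G,h)$, we have $A\le C$. The set to be covered then has diameter at most $C\sqrt w\le C\sqrt b\,2^{-j}$.

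In either case, the exceptional events have total probability less than $0.1$. $\square$

### A.3 The lower bound

Let $\xi_l,\xi_l'$ be independent standard normal variables. For a constant $a\in(0,1]$, define

$$Z_l(y)=\xi_l(\cos y-1)+\xi_l'\sin y,\qquad\phi_l(y)=y+aZ_l(y),\qquad F_n=Z_{n+1}\circ\phi_n\circ\dots\circ\phi_1 .$$

Write $R_l=(\xi_l^2+\xi_l'^2)^{1/2}$. Since $Z_l(y)-Z_l(y')\sim\mathcal N(0,\langle y-y'\rangle^2)$, both $Z_l$ and $\phi_l$ are Gaussian layers. They extend to entire functions, and $Z_l$ vanishes on $2\pi\mathbb Z$.

**Lemma 9.** *There are absolute constants $a,c_0,\varrho_0,\lambda\in(0,1)$ and $C$ such that the following hold for all $n\ge1$.*

1. *With probability at least $0.98$, the function $F_n$ is $(200\cdot3^n)$-Lipschitz on $\mathbb R$ and has maximum at least $c_0$ on every closed interval of length $2\pi$.*
2. *For every $y\in\mathbb R$, we have $\mathbb EF_n(y)^2\le4\lambda^n$.*
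3. *For every $y\in\mathbb R$ and $\eta\in(0,1)$, with probability at least $1-\sqrt\eta-3\lambda^{n/2}$, we have $|F_n|\le CR_{n+1}\lambda^n$ on the complex disc of radius $\varrho_0\eta$ around $y$.*

*Proof.* The use of a fractional moment to prove contraction follows Baxendale and Stroock (1988).

(1) Each $\phi_l$ is continuous and commutes with translation by $2\pi$. Their composition therefore maps any closed interval of length $2\pi$ onto a set containing a full period. The maximum of $F_n$ on that interval is $R_{n+1}-\xi_{n+1}$, which exceeds some $c_0>0$ with probability at least $0.99$. The Lipschitz constant is at most $R_{n+1}\prod_{l\le n}(1+aR_l)$, whose mean is at most $2\cdot3^n$. Markov's inequality gives the claim.

(2) Let $y\in(0,2\pi)$, $r=\langle y\rangle=2\sin(y/2)$ and $k=\cos(y/2)$. The variable $\phi_l(y)$ has the law of $y+tr$ with $t\sim\mathcal N(0,a^2)$, and

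$$\frac{\langle y+tr\rangle}{\langle y\rangle}=\Big|\cos\frac{tr}2+\frac{2k}r\sin\frac{tr}2\Big|=\Big|1+kt-\frac{r^2t^2}8+O(|t|^3)\Big|$$

uniformly in $y$. Since $k^2+r^2/4=1$, expanding the square root gives

$$\Big(\frac{\langle y+tr\rangle}{\langle y\rangle}\Big)^{1/2}\le1+\frac{kt}2-\frac{t^2}8+C|t|^3$$

for small $|t|$. The ratio is always at most $1+|t|$, so the inequality holds for all $t$ after enlarging $C$. Fixing $a$ small enough, we obtain

$$\mathbb E\langle\phi_l(y)\rangle^{1/2}\le(1-a^2/16)\langle y\rangle^{1/2},\qquad\mathbb E|1+a\xi_l|^{1/2}\le1-a^2/16,\tag{7}$$

where the second inequality follows by letting $y\to0$. The first holds for all real $y$, by periodicity and because $\phi_l$ fixes $2\pi\mathbb Z$.

Set $\lambda=1-a^2/32$, $y_0=y$ and $y_l=\phi_l(y_{l-1})$. Then $\mathbb E\langle y_n\rangle^{1/2}\le\sqrt2\lambda^n$, and hence

$$\mathbb EF_n(y)^2=\mathbb E\langle y_n\rangle^2\le2^{3/2}\,\mathbb E\langle y_n\rangle^{1/2}\le4\lambda^n .$$

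(3) We have $|\phi_l''|\le2aR_l$ on the strip $|\operatorname{Im}z|\le1$. For $|z-y_{l-1}|\le\varrho_0$, it follows that

$$|\phi_l(z)-y_l|\le Q_l\,|z-y_{l-1}|,\qquad Q_l=|1+aZ_l'(y_{l-1})|+aR_l\varrho_0 .$$

By rotational invariance of $(\xi_l,\xi_l')$, the $Q_l$ are independent and identically distributed. By (7), we can fix $\varrho_0$ so that $\mathbb EQ_l^{1/2}\le\lambda$. The maximal inequality for nonnegative supermartingales and Markov's inequality give

$$\mathbb P\Big(\max_{l\le n}\prod_{i\le l}Q_i>\frac1\eta\Big)\le\sqrt\eta,\qquad\mathbb P\Big(\prod_{i\le n}Q_i>\lambda^n\Big)\le\lambda^{n/2},\qquad\mathbb P\big(\langle y_n\rangle>\lambda^n\big)\le\sqrt2\lambda^{n/2}.$$

Outside these events, induction shows that the $l$th image of the disc stays within $\varrho_0$ of $y_l$. Its $n$th image lies within $3\lambda^n$ of $2\pi\mathbb Z$, where $Z_{n+1}$ vanishes. Since $|Z'_{n+1}|\le CR_{n+1}$ on the strip $|\operatorname{Im}z|\le3$, the claim follows. $\square$

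**Proof of Proposition 4.** Let $f$ have the Matérn prior and let $T$ be the median stopping time, so that $\mathbb P(\tau\le T)\ge1/2$. Fix $\theta'\in(\theta,\min\{\nu,1\})$ and put

$$n=\min\big\{L-1,\ \lfloor(1-\theta/\theta')b/2\rfloor\big\}.$$

For large $b_0$ and $L_0$, we have $n\ge c\min\{L,b\}$, and $n$ exceeds any constant required below. Given a height $H$ and a period $\ell$, define

$$g(x)=H\,F_n(2\pi\,e_1\cdot x/\ell),$$

independently of $f$. The function $f+g$ is the composition of the $n+1\le L$ independent Gaussian layers

$$x\mapsto\big(x,\phi_1(2\pi\,e_1\cdot x/\ell)\big),\qquad(x,y)\mapsto(x,\phi_l(y))\ \ (2\le l\le n),\qquad(x,y)\mapsto f(x)+HZ_{n+1}(y).$$

The procedure must therefore be correct for $f+g$.

We will take $\ell\ge c2^{-b\theta/\theta'}$, so that $3^n2^{-b}/\ell\to0$ as $b\to\infty$. By Lemma 9(1), the following then holds with probability at least $0.98$.

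> **(S)** Every segment of length $\ell$ in the cube that is parallel to $e_1$ and has an endpoint in $\mathcal X$ contains a point of $\mathcal X$ where $g\ge Hc_0/2$.

*Step 1: $T\ge c\gamma^2\epsilon^{-2}\lambda^{-n}$.* Assume that $\gamma>0$. With probability at least $0.99$, the function $f$ is $\theta'$-Hölder on the cube with some fixed constant $C_4\ge2$. Take $\ell=(\epsilon/C_4)^{1/\theta'}\le1/2$ and $H=8\epsilon/c_0$. Then $f\ge f^*-\epsilon$ on a segment of length $\ell$ parallel to $e_1$ that starts at a grid maximizer. Together with (S), this gives $\max_{\mathcal X}(f+g)\ge f^*+3\epsilon$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $f$, $g$, the procedure's internal randomness and its first $\min\{\tau,T\}$ observations, when the objective is $f$ and $f+g$, respectively. Let $E$ be the event that $\tau\le T$ and $\hat x$ is not $\epsilon$-optimal for $f+g$. Correctness gives $\mathbb P_1(E)\le1/4$.

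Under $\mathbb P_0$, the run is independent of $g$. By Lemma 9(2),

$$\mathbb P_0\big(\tau\le T,\ g(\hat x)>\epsilon\big)\le256\lambda^n/c_0^2\le0.01 .$$

Hence $\mathbb P_0(E)\ge0.46$. Under $\mathbb P_0$, a query at $x$ contributes $\mathbb Eg(x)^2/(2\gamma^2)\le2H^2\lambda^n/\gamma^2$ to the relative entropy. Pinsker's inequality and the chain rule yield

$$2(0.46-0.25)^2\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le2TH^2\lambda^n/\gamma^2,$$

which proves the step.

*Step 2: $T\ge ce^{cn}$ for every $\gamma\ge0$.* Here the randomness of $f$ conceals $g$, so noise is not needed. Take $\ell=1$ and a constant $H$ such that $Hc_0/2\ge\max_{[0,1]^D}f-\min_{[0,1]^D}f+3$ with probability at least $0.99$. On this event and (S), no point with $g\le1$ is $\epsilon$-optimal for $f+g$.

Let $m=\lceil\nu+D/2\rceil$, $\eta=\lambda^{n/(2m)}$ and $\varrho=\varrho_0\eta$. Choose a smooth partition of unity $\psi_k(y)=\psi(2y/\varrho-k)$, $k\in\mathbb Z$, with $\psi$ supported in $(-1,1)$. Call $k$ *good* if the bound of Lemma 9(3) holds on the disc around $k\varrho/2$. Define

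$$\tilde F=\sum_{k\text{ good}}\psi_kF_n,\qquad\tilde g(x)=H\chi(x)\tilde F(2\pi\,e_1\cdot x),$$

where $\chi$ is a fixed smooth, compactly supported function equal to one on the cube.

By Cauchy's estimates, all derivatives of $\tilde F$ of order at most $m$ are bounded by $CR_{n+1}\lambda^n\varrho^{-m}\le CR_{n+1}\lambda^{n/2}$. The same bound holds for the supremum norm of $\tilde g$ and for its norm in the RKHS $H^{\nu+D/2}$. By the Cameron–Martin theorem and Pinsker's inequality, applied conditionally on the layers of $g$, replacing $f$ by $f+\tilde g$ changes the joint law of the objective and those layers by at most $C\lambda^{n/2}$ in total variation.

At most two of the $\psi_k$ are nonzero at any point. Thus, for each fixed $x\in\mathcal X$,

$$\mathbb P\big(g(x)\ne\tilde g(x)\big)\le2\big(\sqrt\eta+3\lambda^{n/2}\big)\le8\lambda^{n/(4m)}.$$

Let $E'$ be the event that $\tau\le T$ and that $g=\tilde g$ at every query and at $\hat x$. When the objective is $f$, the run is independent of the layers of $g$, so $E'$ has probability at least $1/2-8(T+1)\lambda^{n/(4m)}$. With objective $f+\tilde g$, this probability changes by at most $C\lambda^{n/2}$. It is the same for $f+g$ as for $f+\tilde g$, because the two runs can be coupled to agree until they query a point where $g\ne\tilde g$.

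On $E'$, the run on $f+g$ fails unless (S) fails, the bound on the range of $f$ fails, or $\sup|\tilde g|>1$. Therefore

$$\tfrac14\ge\delta\ge\tfrac12-8(T+1)\lambda^{n/(4m)}-0.03-C\lambda^{n/2}.$$

For large $n$, this gives $T+1\ge\lambda^{-n/(4m)}/40$, which proves the step.

Averaging the bounds from the two steps and using $n\ge c\min\{L,b\}$ completes the proof. $\square$
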